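# KERNEL PROCESSES: TWO-SIDED RATES OF CONVERGENCE FOR ROUGH KERNELS

Claude

*Autonomous unpublished manuscript*

This paper finds the order of the expected supremum of the empirical process indexed by the translates and dilates of a bounded, compactly supported kernel. The sampling density is bounded, has compact support and is bounded away from zero on a cube. The order is the value of a deterministic convex program, with one entropy constraint at each resolution. The upper bound holds for every such Borel kernel. The matching lower bound, and a necessary and sufficient condition for the central limit theorem, hold under a weak continuity assumption: for some $b>1/2$ and $\eta>0$, the kernel oscillates by $O((\log\log 1/\delta)^{-b})$ on cubes of side $\delta$, outside a set of volume $O(\delta^\eta)$. For each $b<1/2$ the central limit condition can fail to be necessary.

*Key words and phrases.* Empirical processes, kernel density estimation, Donsker class, relative entropy, rates of convergence, second-moment method.

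## 1. Introduction

Uniform limit theorems for kernel estimators begin with an assumption on the kernel. Nolan and Pollard (1987, Lemma 22) showed that bounded variation makes the translates and dilates a Euclidean class, that is, a class with polynomial covering numbers. This property is the main hypothesis on the kernel in Giné and Guillou (2002), who extended the rate of Stute (1982), and in Einmahl and Mason (2005), who made that rate uniform in the bandwidth. Such assumptions are only sufficient. In this paper we identify the feature of the kernel that determines the rate.

Let $\xi_1,\xi_2,\dots$ be independent observations from a distribution $P$ on $\mathbb R^d$. Unless otherwise stated, $P$ has support in $[-A,A]^d$ and a density $p$, with $p\le A$ everywhere and $p\ge 1/A$ on $[0,3]^d$. A *kernel* is a bounded Borel function $K$ that vanishes off $Q=[0,1)^d$. The choice of these cubes is a normalization. Define

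$$\hat p_\sigma(t)=\frac1{n\sigma^d}\sum_{i\le n}K\Big(\frac{\xi_i-t}{\sigma}\Big),\qquad \Delta_n(K,h)=\mathbb E\sup_{t\in[0,1]^d,\ h\le\sigma\le2h}\big|\hat p_\sigma(t)-\mathbb E\hat p_\sigma(t)\big|,$$

for $0<h\le1$. Put $m=nh^d$ and $L=\lceil\log_2(2/h)\rceil$. Write $\lambda$ for Lebesgue measure, and $H_j(\mu)$ for the relative entropy of the histogram of a measure $\mu$ on the dyadic cubes of side $2^{-j}$. Our main result (Theorem 8) is that, for large $m\ge L$,

$$\Delta_n(K,h)\asymp\sup\Big\{\Big|\int_QK\,d(\mu-\lambda)\Big|:\ H_j(\mu)\le \frac jm\ \text{ for all } j\ge L\Big\},$$

with constants depending only on $d$ and $A$. The upper bound holds for all kernels. The lower bound assumes $\int|K|>0$ and the continuity condition in the abstract.

The formula has a simple reading. Specifying $(t,\sigma)$ to resolution $2^{-j}$ takes a multiple of $j$ bits. Those bits can distort the $m$ observations in the window by entropy of order $j/m$ each, and by no more. The lower bound says that translation and dilation suffice to realize a fixed fraction of any such distortion, at all resolutions simultaneously.

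Under the same continuity condition we deduce a necessary and sufficient condition for the class to be Donsker (Theorem 11). It does not involve $P$. The same condition decides the question for ridge functions $K(\alpha'x+\beta)$ with $1/2\le|\alpha|\le1$.

The model for such a result is the theorem of Dudley and Fernique on stationary Gaussian processes [Fernique (1975)], in which a group action makes an explicit upper bound sharp. We know of no earlier counterpart for the empirical process of a kernel. The general characterizations of Giné and Zinn (1984), Talagrand (1987) and Bednorz and Martynek (2022) apply to all classes, but they contain a random supremum that must still be evaluated. The bracketing condition of Ossiander (1987) is explicit but only sufficient. Boundedness of the Gaussian limit is only necessary, as Example 13 illustrates.

Our proofs borrow several ideas. Bounding a selection bias by information, scale by scale, follows Xu and Raginsky (2017) and Asadi, Abbe and Verdú (2018). The nested constraints resemble those of the generalized random energy model of Derrida (1985). Truncated second moments of mixed likelihood ratios are standard in testing [Ingster and Suslina (2003)]. Averaging Fourier transforms over dilations is familiar from discrepancy theory [Beck (1987)]. Closest in spirit are Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022), who bound the set of empirical distributions obtainable by projecting Gaussian data. There the number of parameters grows with $n$. Here it is fixed, and the complexity comes from the kernel.

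Section 2 contains the inequalities. Section 3 gives the rates, and Section 4 the central limit theorem. Section 5 collects methods for evaluating the convex program. We treat only the linear process, not the degenerate $U$-process of cross-validation, and we leave the case $b=1/2$ open.

All families of maps are jointly Borel in the observation and a Euclidean parameter. Suprema are then universally measurable, and near maximizers can be chosen measurably.

## 2. Inequalities

A cube of level $j$ is a dyadic subcube of $Q$ of side $2^{-j}$. For a finite nonnegative measure $\mu$ on $Q$, let $\mu_j$ equal $\mu I/\lambda I$ on each cube $I$ of level $j$. For a function $f$, let $f_j$ be its average over such cubes, extended by zero off $Q$. We identify densities with measures. Put

$$\ell(u)=u\log u-u+1,\qquad \phi(u)=e^u-1-u,\qquad H_j(\mu)=\int_Q\ell(\mu_j).$$

By Jensen's inequality, $H_j$ is convex in $\mu$ and nondecreasing in $j$. Also $\ell(u)\le(u-1)^2$.

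DEFINITION 1. For $m>0$ and an integer $L\ge1$, call $\mu$ *admissible* if $H_j(\mu)\le j/m$ for every $j\ge L$. Define

$$V_{m,L}(K)=\sup_{\mu\text{ admissible}}\Big|\int_QK\,d(\mu-\lambda)\Big|,\qquad V_m=V_{m,1}.$$

Admissible measures may be singular. If $\psi$ is constant on cubes of level $j$, Young's inequality gives

$$\int_Q\psi\,d(\mu-\lambda)\le H_j(\mu)+\int_Q\phi(\psi),\tag{1}$$

with equality for $\psi=\log\mu_j$. In particular, for a union $E$ of such cubes and $s>0$,

$$\mu E\le\big(H_j(\mu)+(e^s-1)\lambda E\big)/s.\tag{2}$$

Thus admissible measures have mass less than 3 when $m\ge L$. We will also use

$$V_{m/c,L}\le cV_{m,L}\ \ (c\ge1),\qquad V_{m,L}\le V_{m/L},\qquad V_{m,L}(K_J)\le V_{m,L}(K).\tag{3}$$

For the first, replace $\mu$ by $\lambda+(\mu-\lambda)/c$. The second follows from monotonicity of $H_j$. For the third, replace $\mu$ by $\mu_J$. Finally, the density $1+(L/m)^{1/2}\operatorname{sign}K$ shows that

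$$V_{m,L}(K)\ge(L/m)^{1/2}\int_Q|K|\qquad\text{if } m\ge L.\tag{4}$$

Write $Z_nf=\sum_{i\le n}(f(\xi_i)-Pf)$. For $\theta=(t,\sigma)$ write $f^\theta(x)=f((x-t)/\sigma)$. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $A$ and the constant $A_1$ below.

*Entropy inequality.* The upper bound needs no group structure. In the next lemma $P$ may be any distribution on any space.

LEMMA 2. *Let $\mathscr T$ be a family of maps into $\mathbb R^d$. Suppose that, for some $A_1\ge1$, $m>0$ and integer $L\ge1$:*

(i) *$n\le2^{A_1L}m$, and $nP\{T\in E\}\le A_1m\lambda E$ for all $T\in\mathscr T$ and all Borel sets $E$;*

(ii) *for $0<\delta\le1/2$ there is a subfamily $\mathscr T_\delta$, with at most $(2^L/\delta)^{A_1}$ members, such that each $T$ has a $T'\in\mathscr T_\delta$ with $|Tx-T'x|_\infty\le\delta$ whenever $Tx$ or $T'x$ lies in $Q$.*

*Then every kernel satisfies $\mathbb E\sup_{\mathscr T}|Z_n(K\circ T)|\le CmV_{m,L}(K)$.*

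PROOF. Put $m'=2A_1m$. Let $\hat T\in\mathscr T$ and $\chi\in\{0,1\}$ be functions of the sample. Define

$$\mu E=\lambda E+\mathbb E\big[\chi Z_n(1_E\circ\hat T)\big]/m',\qquad E\subset Q.$$

By (i), $\mu\ge\lambda/2$ and $\mu Q\le1+2^{A_1L}$. We will show that $H_j(\mu)\le Cj/m$ for $j\ge L$. Then (3) gives $|\mathbb E\chi Z_n(K\circ\hat T)|\le CmV_{m,L}(K)$. Let $\hat T$ nearly maximize $Z_n(K\circ T)$, and let $\chi$ indicate that the value is positive. Repeating the argument for $-K$ gives the lemma.

Suppose $\psi$ is constant on cubes of level $j$ and zero off $Q$. Let $\psi^+$ and $\psi^-$ be its supremum and infimum over closed sup-norm balls of radius $\delta$. They differ on a set of volume at most $C2^j\delta$, and

$$\psi^-\circ T'\le\psi\circ T\le\psi^+\circ T'.\tag{5}$$

First suppose $j2^{dj}\le m$. We may assume $\mu_j\not\equiv1$. Take $\psi=(\mu_j-1)/\|\mu_j-1\|_2$ on $Q$. Then $|\psi|\le M=2^{dj/2}$ and $P(\psi\circ T)^2<\rho^2=m'/n$. By (5), the $L^2(P)$ bracketing numbers of $\{\psi\circ T\}$ satisfy

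$$\log N_{[\,]}(\varepsilon\rho)\le C\big(j+\log(1/\varepsilon)\big),\qquad 0<\varepsilon\le1.$$

For a class with these bounds $M$ and $\rho$, Lemma 3.4.2 of van der Vaart and Wellner (1996) states that

$$\mathbb E\sup|Z_n|\le C\big(n^{1/2}I+MI^2/\rho^2\big),\qquad I=\int_0^\rho\big(1+\log N_{[\,]}(x)\big)^{1/2}dx.\tag{6}$$

The right-hand side is at most $C((mj)^{1/2}+j2^{dj/2})\le C(mj)^{1/2}$. Hence

$$H_j(\mu)^{1/2}\le\|\mu_j-1\|_2=\int\psi\,d(\mu-\lambda)\le C(j/m)^{1/2}.$$

Now suppose $m<j2^{dj}$. Take $\psi=\log\mu_j$ on $Q$, so that $|\psi|\le Cj$. Choose $\delta=2^{-C_1j}$, with the constant $C_1$ so large that

$$m'\int(\psi^+-\psi^-)\le1,\qquad m'\int\phi(\psi^+)\le m'\int\phi(\psi)+1.$$

Then $Z_n(\psi\circ T)\le Z_n(\psi^+\circ T')+1$. Because $\log\mathbb E\exp(Z_nf)\le nP\phi(f)$, Jensen's inequality gives

$$\mathbb E\chi Z_n(\psi\circ\hat T)\le m'\int\phi(\psi)+2+\log(1+|\mathscr T_\delta|).$$

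The case of equality in (1) now gives $H_j(\mu)\le Cj/m$. □

Return to the $P$ of Section 1. The maps $x\mapsto(x-t)/\sigma$, with $t\in\mathbb R^d$ and $h\le\sigma\le2h$, satisfy (i) and (ii) with $m=nh^d$ and $L=\lceil\log_2(2/h)\rceil$. Indeed, only a bounded set of $t$ matters, and a grid of mesh $c\delta h$ provides $\mathscr T_\delta$.

*Decorrelation inequality.* Fine structure of a function can survive translation, as it does for a periodic function. It cannot survive a random dilation.

LEMMA 3. *Let $\theta$ and $\theta'$ be independent and uniform on $\Theta=[0,R]^d\times[1,2]$, where $R\ge1$. Let $f,g\in L^2$ vanish off $Q$, with $f_j=0$. Then*

$$\mathbb E\Big|\int f^\theta g^{\theta'}\Big|\le C2^{-j/2}\|f\|_2\|g\|_2.$$

PROOF. The density of $t$ is at most 1. Plancherel's theorem in the variable $t$ gives

$$\mathbb E\Big|\int f^\theta g^{\theta'}\Big|^2\le C\int_1^2\!\!\int_1^2\!\!\int|\hat f(\sigma\omega)|^2|\hat g(\sigma'\omega)|^2\,d\omega\,d\sigma'\,d\sigma.$$

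For a unit vector $e$, the function $s\mapsto\hat g(se)$ is the Fourier transform of the marginal of $g$ in direction $e$. Sections of $Q$ have bounded area, so that marginal has $L^2$ norm at most $C\|g\|_2$. Also $|\hat g|\le\|g\|_2$. Therefore

$$\int_1^2|\hat g(\sigma'\omega)|^2d\sigma'\le C\|g\|_2^2/(1+|\omega|).$$

By the Cauchy–Schwarz inequality,

$$\int|\hat f(\sigma\omega)|^2(1+|\omega|)^{-1}d\omega\le C\|f\|_2\|f\|_{-1},$$

where $\|\cdot\|_{-1}$ is the norm dual to the Sobolev space $W^{1,2}$. For smooth $u$, Poincaré's inequality on the cubes of level $j$ gives

$$\Big|\int fu\Big|=\Big|\int f(u-u_j)\Big|\le C2^{-j}\|f\|_2\|\nabla u\|_2.$$

Thus $\|f\|_{-1}\le C2^{-j}\|f\|_2$. □

*Second-moment inequality.* We next show that a homogeneous Poisson process, seen through a suitably chosen window, can imitate an inhomogeneous one. For $k\ge0$ define increasing sequences

$$j(k)=2^kL,\qquad\log M_k=2+k+\frac{j(k)}{1600\log(k+2)}.$$

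Put $\varepsilon_0=2^{-d}/(80e)$.

DEFINITION 4. Call a function $w\ge1/2$ on $Q$ an *$(m,L)$-tilt* if, for some $N$, it is constant on cubes of level $j(N)$ and

$$w_{j(k)}\le M_k^2,\qquad H_{j(k)}(w)\le\varepsilon_0j(k)/m,\qquad\text{for }0\le k\le N.$$

Extend $w$ and its averages by the value 1 off $Q$. Let $\mathbb P$ be the law of a Poisson process $\Pi$ on $\mathbb R^d$ with constant intensity $m$. Let $\mathbb P_\theta$ be the law with intensity $mw^\theta$.

LEMMA 5. *Let $w$ be an $(m,L)$-tilt and let $R\ge\max(1,2^{L-2})$. If jointly measurable events $E_\theta$ satisfy $\mathbb P_\theta E_\theta\ge1/50$ for all $\theta\in\Theta$, then $\mathbb P\bigcup_\Theta E_\theta\ge c$.*

PROOF. For bounded positive $u$, equal to 1 off a bounded set, the likelihood ratio for intensity $mu$ is

$$\Lambda(u)=\prod_{x\in\Pi}u(x)\,\exp\Big(-m\int(u-1)\Big).$$

The Poisson generating functional gives

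$$\mathbb E\,\Lambda(u)\Lambda(u')=\exp\Big(m\int(u-1)(u'-1)\Big).\tag{7}$$

Write $u_k=w_{j(k)}$, with $u_{-1}=1$ and $j(-1)=0$. For a constant $\Gamma>0$ define

$$G_\theta=\big\{\log\Lambda(u_k^\theta)\le\Gamma+j(k)/20\ \text{ for }-1\le k\le N\big\}.$$

We first choose $\Gamma$ to make $\mathbb P_\theta G_\theta\ge99/100$. Fix $k\ge0$ and put $s=1/(2\log M_k)$. Since $u_k$ is a conditional expectation of $w$,

$$\log\mathbb E_\theta\Lambda(u_k^\theta)^s=m\sigma^d\int_QF(u_k),\qquad F(u)=u^{1+s}-u-s(u-1).$$

We have $F(1)=F'(1)=0$, and $F''\le2es\,\ell''$ on $(0,M_k^2]$. So $F\le2es\,\ell$ there, and the displayed logarithm is at most $sj(k)/40$. By Markov's inequality, the $k$th constraint in $G_\theta$ fails with $\mathbb P_\theta$ probability at most

$$\exp\Big(-\frac{\Gamma+j(k)/40}{2\log M_k}\Big)\le\exp\Big(-\frac{\Gamma+2^k/40}{8+4k}\Big)+(k+2)^{-10}.$$

These bounds sum to less than $1/100$ for a large universal $\Gamma$.

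Let $W$ be the average of $\Lambda(w^\theta)1\{G_\theta\cap E_\theta\}$ over $\Theta$. Then $\mathbb EW\ge1/100$. Since $\mathbb P\{W>0\}\ge(\mathbb EW)^2/\mathbb EW^2$, it suffices to prove $\mathbb EW^2\le C$.

Put $r_k=w/u_k$. For $k\ge0$, both $w-u_k$ and $r_k-1$ integrate to zero. Thus $\Lambda(w^\theta)=\Lambda(u_k^\theta)\Lambda(r_k^\theta)$, and this also holds for $k=-1$. By (7), for every $k$,

$$\mathbb E\,\Lambda(w^\theta)\Lambda(w^{\theta'})1\{G_\theta\}\le\exp\big(\Gamma+j(k)/20+Y_k\big),\qquad Y_k=m\int(r_k-1)^\theta(w-1)^{\theta'}.$$

Each $Y_k$ is a deterministic function of $(\theta,\theta')$, and $Y_N=0$. For each pair use the first $k$ with $Y_k\le1$. If $\pi$ is the uniform distribution on $\Theta^2$, we get

$$\mathbb EW^2\le e^{\Gamma+1}\Big(1+\sum_{k=0}^Ne^{j(k)/20}\,\pi\{Y_{k-1}>1\}\Big).\tag{8}$$

It remains to show that $\pi\{Y_{k-1}>1\}\le Ce^{-j(k)/10}$.

For $k=0$, note that $Y_{-1}=0$ unless $|t-t'|_\infty\le2$. That event has probability at most $C2^{-L}$.

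For $k\ge1$, write $D_i=u_i-u_{i-1}$. Then

$$w-1=\sum_{i=0}^ND_i,\qquad r_{k-1}-1=\sum_{i=k}^ND_i/u_{k-1}.$$

For $i\ge k$, both $D_i$ and $D_i/u_{k-1}$ average to zero on cubes of level $j(i-1)=j(i)/2$. Since $\ell''\ge M_i^{-2}$ on $(0,M_i^2]$,

$$\|D_i\|_2^2\le\|u_i-1\|_2^2\le2M_i^2j(i)/m,$$

and division by $u_{k-1}$ at most doubles the norm. Expand $Y_{k-1}$ as a double sum. Apply Lemma 3 to each term, with the factor of larger index in the role of $f$. The result is

$$\int|Y_{k-1}|\,d\pi\le C\sum_{i\ge k}(i+1)\,2^{-j(i)/4}M_i^2\,j(i)\le Ce^{-j(k)/10}.$$

The last step uses $(\log2)/4>0.17$ and $M_i^2\le Cj(i)^3e^{j(i)/100}$. Markov's inequality completes the bound for (8). □

*Minorization inequality.* The next theorem converts imitation into a lower bound. For later use we allow $K$ to be nonzero off $Q$.

THEOREM 6. *Let $K$ be an integrable Borel function on $\mathbb R^d$ with $|K|\le B$. Put $m=nh^d$ and $L=\lceil\log_2(2/h)\rceil$. For every $(m,L)$-tilt $w$,*

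$$\Big|\int_QK(w-1)\Big|\le C\big(\Delta_n(K,h)+\|K\|_1n^{-1/2}+B/m\big).$$

PROOF. The expected supremum of a sum of independent, identically distributed, centered processes is nondecreasing and subadditive in the number of terms. Replacing $n$ by a Poisson number with mean $n$ therefore at most doubles it. Centering by $nP$ then costs at most $n^{1/2}\sup|PK^\theta|\le Cm\|K\|_1n^{-1/2}$.

The Poisson process with intensity $np$ is the sum of two independent Poisson processes, one of which has intensity $n/A$ on $[0,3]^d$. By Jensen's inequality, discarding the other can only reduce the expected supremum. Rescale space by $R=1/h$. We obtain

$$\mathbb E\sup_\Theta|Z(\theta)|\le Cm\big(\Delta_n(K,h)+\|K\|_1n^{-1/2}\big),$$

where $Z(\theta)$ is the centered sum of $K^\theta$ over the points in $[0,3R]^d$ of a Poisson process with intensity $m/A$.

The function $w$ is also an $(m/A,L)$-tilt. Each cube $t+\sigma Q$ lies in $[0,3R]^d$. Under the corresponding $\mathbb P_\theta$, the variable $Z(\theta)$ has mean $a=(m/A)\sigma^d\int_QK(w-1)$. Put $a_0=(m/A)|\int_QK(w-1)|$, so that $|a|\ge a_0$. We may assume $a_0\ge B>0$, for otherwise the assertion is immediate.

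If $v$ is the variance of $Z(\theta)$ under $\mathbb P_\theta$, its fourth central moment is at most $3v^2+B^2v$. Hence $\mathbb E_\theta Z(\theta)^4\le24(a^2+v)^2$. The Paley–Zygmund inequality gives

$$\mathbb P_\theta\{|Z(\theta)|\ge a_0/2\}\ge(3/4)^2/24>1/50.$$

By Lemma 5, $\mathbb E\sup_\Theta|Z(\theta)|\ge ca_0$. □

## 3. Rates of convergence

Lemma 2 bounds the supremum from above by admissible measures. Theorem 6 bounds it from below by tilts. A weak continuity assumption closes the gap. Write $O_j(y)$ for the oscillation of $K$ on the cube of level $j$ containing $y$.

DEFINITION 7. For $0<b<1$, call $K$ *$b$-regular* if there are positive constants $B$ and $\eta$ such that $|K|\le B$ and

$$\lambda\{y\in Q:O_j(y)>B(\log_2j)^{-b}\}\le B2^{-\eta j}\qquad\text{for } j\ge2.$$

A modulus of continuity $O((\log1/\delta)^{-\alpha})$, with any $\alpha>0$, implies $b$-regularity for every $b$. The exceptional set permits jumps along sets of box dimension less than $d$.

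THEOREM 8. *Put $m=nh^d$ and $L=\lceil\log_2(2/h)\rceil$, and suppose $m\ge L$.*

(i) *Every kernel satisfies $\Delta_n(K,h)\le CV_{m,L}(K)$.*

(ii) *Every $b$-regular kernel satisfies*

$$V_{m,L}(K)\le C\Delta_n(K,h)+C'm^{-b}\log(2m),$$

*where $C'$ depends also on $b$, $B$ and $\eta$.*

(iii) *If $K$ is $b$-regular for some $b>1/2$, and $\int|K|>0$, then there is an $m_0$, depending only on $K$, $d$ and $A$, such that*

$$cV_{m,L}(K)\le\Delta_n(K,h)\le CV_{m,L}(K)\qquad\text{whenever } m\ge m_0.$$

The work lies in turning an admissible measure into a tilt. We follow the martingale $\mu_{j(k)}$ until it first exceeds $M_k$. The offending mass is then spread evenly over its cube of level $j(k-1)$. Only mass of order $\log(k+2)/m$ is moved at stage $k$. Because the levels double from one stage to the next, an iterated logarithm is enough to control the resulting error.

LEMMA 9. *Let $K$ be $b$-regular and $m\ge L$. For each admissible $\mu$ there is an $(m,L)$-tilt $w$ with*

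$$\Big|\int_QK\,d(\mu-\lambda)\Big|\le C\Big|\int_QK(w-1)\Big|+C'm^{-b}\log(2m).$$

PROOF. Let $\tau(y)$ be the first $k\ge0$ for which $\mu_{j(k)}(y)>M_k$, with $\tau=\infty$ if there is none. Put $\alpha_k=\mu\{\tau=k\}$. Then $\lambda\{\tau=k\}\le\alpha_k$. Since $\ell(u)\ge u(\log u-1)$,

$$\alpha_k\le C\log(k+2)/m,\qquad\alpha_k\log M_k\le2j(k)/m.\tag{9}$$

For $i\ge1$ let $e_i$ be the average of $\mu_{j(i)}1\{\tau=i\}$ over cubes of level $j(i-1)$. Then $\int e_i=\alpha_i$ and $0\le e_i\le M_{i-1}$. With $N$ to be chosen, define

$$v=\mu_{j(N)}1\{\tau>N\}+\sum_{i=1}^Ne_i.$$

For $k\le N$ the martingale property gives $v_{j(k)}=f+g$, where

$$f=\mu_{j(k)}1\{\tau>k\},\qquad g=\sum_{i=1}^ke_i.$$

In particular $v_{j(k)}\le(k+1)M_k\le M_k^2$. By (9),

$$\int_Q\ell(f)\le H_{j(k)}(\mu)+\lambda\{\tau\le k\}\le Cj(k)/m.$$

The convex function $x\log(1+x)$ dominates $\ell(1+x)$ for $x\ge0$. So, again by (9),

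$$\int_Q\ell(1+g)\le\sum_{i=1}^k\int e_i\log(1+ke_i)\le\sum_{i=1}^k\alpha_i\log\big((k+1)M_i\big)\le Cj(k)/m.$$

Put $w=1+\varepsilon(v-1)$, with $\varepsilon\le1/2$. Then $w_{j(k)}=(1-2\varepsilon)+\varepsilon f+\varepsilon(1+g)$. By convexity, $w$ is a tilt if the constant $\varepsilon$ is small enough.

It remains to compare $\int K\,d\mu$ with $\int Kv$. Mass on $\{\tau=0\}$ was discarded. The rest was moved only within cubes of level $j(\min(\tau-1,N))$. Thus

$$\Big|\int K\,d\mu-\int Kv\Big|\le\int D\,d\mu,$$

where $D=2B$ on $\{\tau=0\}$ and $D=O_{j(\min(\tau-1,N))}$ elsewhere.

Choose $k_0=\lceil C'\log(2m)\rceil$ so large that $2^{-\eta j(k_0)/2}\le1/m$. Put $N=k_0+\lceil m\rceil$. For $k_0\le k\le N$,

$$\{D>Bk^{-b}\}\subset\{\tau\le k\}\cup\{O_{j(k)}>Bk^{-b}\}.$$

The last set has volume at most $B2^{-\eta j(k)}$. Its $\mu$ measure is at most $C'/m$, by (2) with $e^s=2^{\eta j(k)/2}$. With (9), this gives

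$$\mu\{D>Bk^{-b}\}\le C'k\log(k+2)/m.$$

Integrate this tail bound, using $\mu Q\le3$ and $D\le2B$:

$$\int D\,d\mu\le C'\Big(N^{-b}+\frac{k_0\log(k_0+2)}m+\frac1m\sum_{k=1}^Nk^{-b}\log(k+2)\Big)\le C'm^{-b}\log(2m).\qquad\square$$

PROOF OF THEOREM 8. Part (i) is Lemma 2.

Lemma 9 and Theorem 6 give (ii) with an extra term $C\|K\|_1n^{-1/2}$, which we now absorb. Let $S=Z_nK^{(0,h)}$. The function $K^{(0,h)}$ vanishes on a set of $P$ measure at least $1/A$. Hence $s^2=\mathbb ES^2\ge cm\|K\|_2^2\ge cm\|K\|_1^2$. Also $\mathbb ES^4\le3s^4+4B^2s^2$, so Hölder's inequality gives $s\le C(\mathbb E|S|+B)$. Since $m\le n$,

$$\|K\|_1n^{-1/2}\le Cs/m\le C\big(\Delta_n(K,h)+B/m\big).$$

For (iii), inequality (4) shows that the remainder in (ii) is at most $V_{m,L}(K)/2$ when $m$ is large. □

EXAMPLE 10. For Euclidean classes, uniformity in the bandwidth does not change the order of the error [Einmahl and Mason (2005)]. For rough kernels it can cost a power of $n$. Take $d=1$, $0<\alpha<1/2$ and

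$$K(y)=\sum_{k\ge0}2^{-\alpha k}\cos\big(2\pi2^{2^k}y\big),\qquad y\in Q.$$

Here $O_j=O(j^{-\alpha})$ uniformly, so Theorem 8(iii) applies.

First hold $\sigma=h$ fixed. By the addition formula, each translated cosine is a bounded combination of two functions of the form $g1_{[t,t+h)}$, where $|g|\le1$ and $g$ does not depend on $t$. Inequality (6) bounds the expected supremum of $|Z_n|$ over each such class by $C(mL)^{1/2}$ when $m\ge L$. Summing over $k$ gives the classical rate $(L/m)^{1/2}$ for $\hat p_h$.

Now let $k$ be the least integer with $2^k\ge m$. The density $1+\cos(2\pi2^{2^k}y)$ has $H_j=0$ for $j\le2^k$, and $H_j\le1/2$ for all $j$. It is admissible, so $V_{m,L}(K)\ge2^{-\alpha k}/2$. Once $\sigma$ ranges over $[h,2h]$, the expected error is therefore at least $cm^{-\alpha}$ for large $m$. In particular, the lower bound of Theorem 8 is false without the dilations.

## 4. The central limit theorem

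A class is Donsker if $n^{-1/2}Z_n$ converges in distribution, under the uniform norm, to a tight Gaussian process. We use two standard facts [van der Vaart and Wellner (1996), Sections 1.5 and 2.3]. For a bounded Donsker class, $n^{-1/2}Z_n$ is bounded in mean, and asymptotically equicontinuous in mean for the $L^2(P)$ distance. In the other direction, a bounded class is Donsker if it can be approximated by Donsker classes with remainders for which $\limsup_nn^{-1/2}\mathbb E\sup|Z_n|$ is arbitrarily small.

THEOREM 11. *For a kernel that is $b$-regular for some $b>1/2$, the following are equivalent:*

(a) *$\{K^{(t,\sigma)}:t\in\mathbb R^d,\ 1\le\sigma\le2\}$ is Donsker;*

(b) *$\{K^{(t,\sigma)}:t\in\mathbb R^d,\ 0<\sigma\le2\}$ is Donsker;*

(c) *$\displaystyle\lim_{J\to\infty}\limsup_{n\to\infty}n^{1/2}V_n(K-K_J)=0$.*

*Condition* (c) *implies* (b) *for every kernel.*

PROOF. Assume (c). The class generated by $K_J$ is Donsker, because $K_J$ is a finite linear combination of indicators of cubes. Put $g=K-K_J$ and $u(x)=x^{1/2}V_x(g)$. For large $J$, the function $u$ is bounded on $[1,\infty)$ and has a small upper limit at infinity.

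Split the bandwidths into ranges $[h,2h]$ with $h=2^{-i}$, so that $L=i+1$ and $m=n2^{-id}$. If $m\ge L$, Lemma 2 and (3) show that the range contributes at most

$$Cn^{-1/2}mV_{m/L}(g)=C\big((i+1)2^{-id}\big)^{1/2}u(m/L)$$

to $n^{-1/2}\mathbb E\sup|Z_ng^\theta|$. By dominated convergence, the sum of these contributions has upper limit at most $C\limsup_{x\to\infty}u(x)$.

The remaining bandwidths have $\sigma^d\le Cn^{-1}\log n$. A binomial tail bound shows that the largest number of observations in a cube of this volume has expectation $O(\log n)$. These bandwidths contribute $O(n^{-1/2}\log n)$. This proves (b), which clearly implies (a).

Assume (a). Let $G$ be the convolution of $K$ with a smooth probability density supported within distance $\delta$ of the origin. Put $g=K-G$. Each $g^\theta$ is an average of differences between $K^\theta$ and its nearby translates. Those differences tend to zero in $L^2(P)$ as $\delta\to0$, uniformly in $\theta$. By equicontinuity,

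$$\lim_{\delta\to0}\limsup_nn^{1/2}\Delta_n(g,1)=0.$$

For fixed $\delta$ the function $g$ is $b$-regular. Because $b>1/2$, Lemma 9 and Theorem 6 give

$$\limsup_nn^{1/2}V_n(g)\le C\Big(\limsup_nn^{1/2}\Delta_n(g,1)+\|g\|_1\Big).$$

The constant $C$ does not depend on $\delta$, so the right-hand side tends to zero with $\delta$. By (3),

$$V_n(K-K_J)\le2V_n(g)+V_n(G-G_J).$$

For admissible $\mu$, inequality (1) with $\psi=n^{-1/2}\operatorname{sign}(\mu_j-1)$ gives $\int_Q|\mu_j-1|\le(j+1)n^{-1/2}$. On $Q$ the series $G-G_J=\sum_{j>J}(G_j-G_{j-1})$ converges uniformly. Hence

$$n^{1/2}V_n(G-G_J)\le C\sup|\nabla G|\sum_{j>J}(j+1)2^{-j}.$$

Let $n\to\infty$, then $J\to\infty$, then $\delta\to0$, to obtain (c). □

It follows that, for these kernels, the location-scale family is the hardest of all the families covered by Lemma 2.

COROLLARY 12. *Let $K$ be a kernel that is $b$-regular for some $b>1/2$.*

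(i) *If* (a) *holds, then $\{K\circ T:T\in\mathscr T\}$ is Donsker for every distribution and family that satisfy the hypotheses of Lemma 2 with $m=n$ and $L=1$.*

(ii) *Let $d=1$. Let the observations come from a distribution on $\mathbb R^k$ that satisfies the assumptions of Section 1. Then the class of functions $K(\alpha'x+\beta)$, with $1/2\le|\alpha|\le1$ and $\beta\in\mathbb R$, is Donsker if and only if* (c) *holds.*

PROOF. By (5), the class $\{K_J\circ T\}$ has polynomial bracketing numbers, so it is Donsker. Lemma 2 and (c) control the remainder. This proves (i).

The maps $\alpha'x+\beta$ satisfy the hypotheses of Lemma 2, which gives sufficiency in (ii). For necessity, take $\alpha$ along the first axis and apply Theorem 11 to the first marginal. □

EXAMPLE 13. Here is a family of kernels for which the rate and the Donsker threshold can be read off. Take $d=1$, $\alpha>0$ and $0<\gamma<1$. Put $q_k=\lceil2^{\gamma k}\rceil$. Let $E_k$ be the set of $y\in Q$ whose binary digits vanish in positions $2^k+1,\dots,2^k+q_k$. These sets are independent under $\lambda$. Define

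$$K=\sum_{k\ge0}2^{-\alpha k}\big(1_{E_k}-2^{-q_k}1_Q\big).$$

Again $O_j=O(j^{-\alpha})$. We claim that, with constants depending also on $\alpha$ and $\gamma$,

$$\Delta_n(K,1)\asymp n^{-\min(1/2,\ \alpha/(1-\gamma))},$$

and that the class is Donsker if and only if $2\alpha>1-\gamma$.

For the upper bound use Lemma 15 of Section 5, together with $V_n(1_{E_k})\le3$ and $V_n(1_Q)\le2n^{-1/2}$. The $k$th term contributes at most

$$C2^{-\alpha k}\Big(\min\big(1,2^{(1-\gamma)k}/n\big)+2^{k/2-q_k/4}n^{-1/2}\Big)$$

to $V_n$. The first parts sum to $O(n^{-\alpha/(1-\gamma)}+n^{-1}\log n)$. The coefficients of $n^{-1/2}$ in the second parts are summable. This gives the upper bound. When $2\alpha>1-\gamma$ it also gives (c) along $J=2^r$, and hence along all $J$ by (3).

For the lower bound, take the least $k$ with $q_k\le2^k/n$. The conditional distribution $\lambda(\cdot\mid E_k)$ is admissible. It shows that $V_n(K)$, and also $V_n(K-K_J)$ for $J\le2^k$, is at least $2^{-\alpha k}/2\asymp n^{-\alpha/(1-\gamma)}$. With (4) and Theorems 8 and 11, this proves the claim.

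Since $\|K-K_{2^k}\|_2=O(2^{-q_k/2})$, the $L^2(P)$ metric entropy of the class in (a) is $O((\log1/\varepsilon)^{1/\gamma})$. The Gaussian process is therefore bounded and continuous for all $\alpha$ and $\gamma$, including those for which the central limit theorem fails.

EXAMPLE 14. *For each $b<1/2$ there is a $b$-regular kernel on the line that satisfies* (a) *but not* (c).

We first construct one block. Split $Q$ into $D=2^r$ equal cells. Split the cells into groups of size $g$, a power of two with $8\le g\le D$. List the five-element sets of cells that lie within a single group as $I_1,\dots,I_N$. Then $N\le Dg^4$. Put $i_k=12r2^k$. Let $F_k$ be the set of $y$ whose binary digits vanish in positions $i_k+1,\dots,2i_k$. For each cell $z$ define

$$S_z=z\cap\bigcap_{k:\,z\in I_k}F_k,\qquad S=\bigcup_zS_z.$$

Then $\lambda S\le2^{-i_1}=D^{-24}$.

Let $\mu$ spread mass $1/D$ uniformly over each $S_z$. Its histogram of level $i_1$ is uniform, and

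$$H_j(\mu)\le\frac5D\sum_{k:\,i_k<j}i_k\le\frac{10j}D.$$

So $\mu$ is admissible for $m=\lfloor D/10\rfloor$ and $L=1$, and $\mu S-\lambda S\ge1/2$.

Nevertheless, with $t\in\mathbb R$ and $1\le\sigma\le2$,

$$n^{-1/2}\,\mathbb E\sup_\theta|Z_n1_S^\theta|\le C(D/g)^{1/2}\qquad\text{for all } n.\tag{10}$$

Suppose first that $n\le D^4$. Discretize $\theta$ with mesh $c2^{-2i_k}$, and enlarge $F_k$ by $2^{-2i_k}$. A union bound shows that the probability that some $\theta$ maps five observations into a single $F_k$ is at most

$$C\sum_kn^52^{4i_k}2^{-5i_k}\le CD^{-4}.$$

Outside that event, no $\theta$ maps more than four observations into the part of $S$ belonging to one group. The total count is then at most $\min(n,4D/g)$. The centering term is bounded, so (10) follows.

Suppose next that $n>D^4$. Each $S_z$ is a union of intervals of level $2i$ with total length at most $2^{-i}$, for some $i\ge i_1$. Lemma 15 gives

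$$n^{1/2}V_n(1_S)\le CD\big(n^{-1/2}+i_1^{1/2}2^{-i_1/4}\big)\le C.$$

Lemma 2 then gives (10).

Now choose $\varepsilon\in(0,1)$ with $(1+4\varepsilon)b<1/2$. Take blocks $S^{(s)}$ with $D_s^\varepsilon/2\le g_s\le D_s^\varepsilon$. Let $D_s$ increase so quickly that the level $i_1$ of each block exceeds all levels used by earlier blocks. Put

$$K=\sum_sD_s^{-1/2}1_{S^{(s)}}.$$

Block $s$ is constant on intervals of level $j$ unless $\log_2j\le CD_s^{1+4\varepsilon}$. Thus $O_j\le C(\log_2j)^{-1/(2+8\varepsilon)}$ everywhere, and $K$ is $b$-regular.

The partial sums are step functions. By (10), the remainders are controlled by the tails of the convergent series $\sum_sg_s^{-1/2}$. So (a) holds.

Finally, fix $J$ and use the measure $\mu$ of a late block $s$. The earlier blocks and $K_J$ integrate to zero against $\mu-\lambda$. The later blocks contribute at least $-\sum_{s'>s}D_{s'}^{-24}$. Hence $V_n(K-K_J)\ge D_s^{-1/2}/4$ for $n=\lfloor D_s/10\rfloor$, and (c) fails.

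## 5. Evaluating the convex program

This section gathers three aids to calculation. The first was used in Examples 13 and 14.

LEMMA 15. *If $E$ is a union of cubes of level $j\ge1$, and $\lambda E\le2^{-q}$ with $q\ge1$, then*

$$V_n(1_E)\le C\Big(\frac j{nq}+2^{-q/4}\Big(\frac jn\Big)^{1/2}\Big).$$

PROOF. Apply (1) to $\psi=\pm s1_E$, with $0<s\le(q/2)\log2$. Since $\phi(\pm s)\le s^2e^s$, we get $|\mu E-\lambda E|\le j/(ns)+s2^{-q/2}$. Minimize over $s$. □

For a step function, the program reduces to a backward recursion.

LEMMA 16. *Let $K$ be constant on cubes of level $J\ge L$. For $a_L\ge\dots\ge a_J>0$ define*

$$U^{(J)}=K,\qquad U^{(j-1)}=a_j\log\Big[\big(\exp(U^{(j)}/a_j)\big)_{j-1}\Big]\quad\text{for } L<j\le J.$$

*Then the supremum of $\int K\,d\mu$ over admissible $\mu$ equals*

$$\inf_a\Big\{a_L\int_Q\big(\exp(U^{(L)}/a_L)-1\big)+\frac1m\Big(La_L+\sum_{j=L+1}^Ja_j\Big)\Big\}.$$

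PROOF. We may replace $\mu$ by $\mu_J$, which leaves a finite-dimensional convex program. The measure $\lambda$ is strictly feasible, so there is no duality gap. Give the constraint on $H_j$ the multiplier $a_j-a_{j+1}$, where $a_{J+1}=0$. Requiring $a_J>0$ does not change the infimum of the dual. The entropy penalty becomes

$$a_LH_L(\mu)+\sum_{j=L+1}^Ja_j\int\mu_j\log(\mu_j/\mu_{j-1}).$$

Maximize over the ratios $\mu_j/\mu_{j-1}$, starting from $j=J$. By the Gibbs variational formula, each step replaces $U^{(j)}$ by $U^{(j-1)}$. Finish with $\sup_u(uU-a\ell(u))=a(e^{U/a}-1)$. □

The last result needs no regularity. It settles the Donsker property whenever the oscillation of $K$ is comparable in $L^2$ to its approximation error.

COROLLARY 17. *For every kernel,*

$$\sum_k2^{k/2}\|O_{2^k}\|_2<\infty\quad\Longrightarrow\quad\text{(a)}\quad\Longrightarrow\quad\sum_k2^{k/2}\|K-K_{2^k}\|_2<\infty.$$

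PROOF. Bound $K$ above and below by its extreme values on cubes of level $j$, and apply (5) with $\delta=2^{-3j}$. This gives $e^{Cj}$ brackets of $L^2(P)$ size $O(\|O_j\|_2+2^{-j})$. Convergence of the first series makes $\int_0^1(\log N_{[\,]})^{1/2}$ finite, which implies the Donsker property by the theorem of Ossiander (1987).

For the second implication, let $f^{(k)}$ be $K_{2^k}-K_{2^{k-1}}$ scaled to have unit $L^2$ norm, or zero if that difference vanishes. For fixed $N$ and large $n$,

$$w=1+\Big(\frac{\varepsilon_0}{2n}\Big)^{1/2}\sum_{k=1}^N2^{k/2}f^{(k)}$$

is an $(n,1)$-tilt, by orthogonality. Theorem 6 gives

$$\sum_{k=1}^N2^{k/2}\|K_{2^k}-K_{2^{k-1}}\|_2\le C\Big(\limsup_nn^{1/2}\Delta_n(K,1)+\|K\|_1\Big).$$

Under (a) the right-hand side is finite. Let $N\to\infty$, and bound $\|K-K_{2^k}\|_2$ by the sum of the later increments. □
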